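# Limits of non-singular solutions of homogeneous algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the state matrix of a discrete-time homogeneous algebraic Riccati equation has reciprocal eigenvalues, the families of solutions generated by the associated Stein equation may miss some solutions. We ask what can be recovered by passing to the limit. We assume reachability, a non-singular state matrix, a positive definite input weight and a solvable Stein equation. We prove that a solution is a limit of non-singular solutions if and only if it satisfies an explicit finite list of rank inequalities. We also prove that the union of the families is dense in the solution set if and only if, for each pair of reciprocal eigenvalues, all Jordan blocks of the two eigenvalues have the same size.

## I. Introduction

The geometric theory of the algebraic Riccati equation, due to Willems [13], Coppel [3] and Shayman [12], and developed in discrete time in [14], describes the solutions by means of invariant subspaces. Subtracting a reference solution produces a Homogeneous Algebraic Riccati Equation (HARE). If its state matrix is *unmixed*, that is, no two eigenvalues have product one, then under the usual assumptions every solution is determined by its kernel. The ranks of the solutions are studied in [5]. Alpago and Ferrante [1] removed the unmixing assumption. They attached a family of solutions to each non-singular solution, and found an equation of order four with a *spurious* solution, one that belongs to no family.

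The HARE in question is

$$Q=A^\top QA-A^\top QB(R+B^\top QB)^{-1}B^\top QA, \tag{1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $R\in\mathbb R^{m\times m}$. The associated Stein equation is

$$APA^\top-P=BR^{-1}B^\top. \tag{2}$$

**We assume throughout that $(A,B)$ is reachable, $A$ is non-singular, $R=R^\top>0$, and (2) has a symmetric solution $P_0$.** The family of a solution $P$ of (2) consists of the matrices

$$Q=[(I-\Pi_{\mathscr S})P(I-\Pi_{\mathscr S})]^+, \tag{3}$$

where $\mathscr S$ ranges over the $A$-invariant subspaces. It contains the non-singular solution $P^{-1}$.

In the mixed case the solutions of (2) form an unbounded affine space, whereas those of (1) form a compact set. This raises the question of which solutions are approached as $P$ escapes to infinity. The spurious solution of [1] turns out to be one of them. We prove three results.

First, for an arbitrary real or complex nilpotent matrix, we determine the closure of the set of invariant subspaces of any prescribed Jordan type (Theorem 2.2). Second, we deduce that a solution $Q$ of (1) is a limit of non-singular solutions exactly when $\operatorname{rank}(Q-X)\le\operatorname{rank}(P_0^{-1}-X)$ for finitely many explicit solutions $X$ (Theorem 2.3). The Jordan form of the closed-loop matrix is not enough to decide this. Third, we show that the union of the families is dense exactly when each pair of reciprocal eigenvalues has Jordan blocks of a single size (Theorem 2.4). When density fails we exhibit an open set of spurious solutions, but we do not describe the whole closure of the union.

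The invariant subspaces of a fixed Jordan type form a manifold [11]. When all Jordan blocks of the ambient matrix have the same size, its closure is a Schubert variety of the affine Grassmannian and is described by the dominance order [7, Section 4]. Degenerations of invariant subspaces having blocks of size at most two are studied in [9]. For a general matrix, the closures are covered by the desingularizations of Crawley-Boevey and Sauter [4], which extend [2]. The chains of subspaces used below are the objects underlying that construction. To our knowledge, the numerical description of the closure for a general matrix, and the two results on (1), are new.

**Notation.** $M^+$ is the Moore–Penrose pseudo-inverse of $M$, $\mathscr I_M$ is the set of $M$-invariant subspaces, and $\Pi_{\mathscr S}$ is the orthogonal projector onto $\mathscr S$. Subspaces converge when their projectors do. We write $[s]=\{1,\dots,s\}$ and $c(J)=\sum_{j\in J}c_j$ for $c\in\mathbb Z^s$, $J\subseteq[s]$.

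## II. Limits of solutions of homogeneous Algebraic Riccati Equations

All solutions of (1) and (2) are understood to be real and symmetric. The closed-loop matrix of a solution $Q$ of (1) is

$$A_Q:=A-B(R+B^\top QB)^{-1}B^\top QA.$$

We use the following known facts, taken from Section II of [1]. Part (c) rests on the classical parametrization [14].

**Theorem 2.1.** *Under the standing assumptions:*

*(a) The solutions of (2) are non-singular, and their inverses are exactly the non-singular solutions of (1).*

*(b) Every solution of (1) has an $A$-invariant kernel. If $P$ solves (2) and $\mathscr S\in\mathscr I_A$, then (3) is a solution of (1) with kernel $\mathscr S$.*

*(c) If $A$ is unmixed, then (2) has only one solution, and its family contains all solutions of (1).*

If the columns of $Z$ form a basis of $\mathscr S^\perp$, then (3) equals $Z(Z^\top PZ)^{-1}Z^\top$. In particular, the families are compatible with arbitrary changes of state coordinates.

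We begin by locating the families in the classical parametrization. If $v^*A=\lambda v^*$ with $v\neq0$, reachability gives

$$(|\lambda|^2-1)\,v^*P_0v=v^*BR^{-1}B^\top v>0.$$

Thus $A$ has no eigenvalue on the unit circle. Let $\mathscr M$ be its spectral subspace for the open unit disc, and let $A_{\rm u}$ be the map induced on $\mathbb R^n/\mathscr M$. Let $Q_\star$ be given by (3) with $P=P_0$ and $\mathscr S=\mathscr M$. Put

$$R_\star:=R+B^\top Q_\star B,\qquad F:=A_{Q_\star},\qquad W:=\sum_{k\ge0}F^kBR_\star^{-1}B^\top(F^\top)^k.$$

The next proof shows that the series converges. For $\mathscr L\in\mathscr I_F$ define

$$Q_{\mathscr L}:=Q_\star-[(I-\Pi_{\mathscr L})W(I-\Pi_{\mathscr L})]^+. \tag{4}$$

Parts (i), (ii) and (iv) of the following lemma are essentially classical [12], [14].

**Lemma 2.1.** *The matrix $F$ is stable and non-singular, and it agrees with $A$ on $\mathscr M$. Moreover:*

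*(i) The map $\mathscr L\mapsto Q_{\mathscr L}$ is a homeomorphism of $\mathscr I_F$ onto the solution set of (1). We have $Q_{\mathscr M}=0$ and*

$$\operatorname{rank}(Q_{\mathscr L}-Q_{\mathscr L'})=\dim\mathscr L+\dim\mathscr L'-2\dim(\mathscr L\cap\mathscr L'). \tag{5}$$

*(ii) $Q_{\mathscr N}$ is non-singular if and only if $\mathscr M\oplus\mathscr N=\mathbb R^n$. In that case $F|_{\mathscr N}$ is similar to $A_{\rm u}^{-1}$.*

*(iii) For such an $\mathscr N$, the solution $Q_{\mathscr L}$ belongs to the family of $P=Q_{\mathscr N}^{-1}$ if and only if*

$$\mathscr L=(\mathscr L\cap\mathscr M)\oplus(\mathscr L\cap\mathscr N). \tag{6}$$

*(iv) The closed-loop matrix of $Q_{\mathscr L}$ is similar to the direct sum of $F|_{\mathscr L}$ and the inverse of the map induced by $F$ on $\mathbb R^n/\mathscr L$.*

*Proof.* Let the columns of $Z$ form a basis of $\mathscr M^\perp$, so that $Z^\top A=A_{\rm u}Z^\top$. Then $P_{\rm u}:=Z^\top P_0Z$ solves the Stein equation of the reachable, anti-stable pair $(A_{\rm u},Z^\top B)$. Hence $P_{\rm u}>0$, $Q_\star\ge0$ and $R_\star>0$.

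Since $Q_\star A$ vanishes on $\mathscr M$, we have $F=A$ on $\mathscr M$. Equation (1) gives $Q_\star F=A^{-\top}Q_\star$. The map induced by $F$ on $\mathbb R^n/\mathscr M$ is therefore similar to $A^{-\top}|_{\mathscr M^\perp}$, and so to $A_{\rm u}^{-1}$. Thus $F$ is stable and non-singular. As $(F,B)$ is reachable, $W>0$.

Put $G:=BR^{-1}B^\top$ and $G_\star:=(I+GQ_\star)^{-1}G=BR_\star^{-1}B^\top$. Then $A_Q=(I+GQ)^{-1}A$, and the right-hand side of (1) is $A^\top QA_Q$. For $Q=Q_\star+X$ with $R+B^\top QB=R_\star+B^\top XB$ non-singular,

$$A_Q=(I+G_\star X)^{-1}F,\qquad A^\top QA_Q-A^\top Q_\star F=F^\top XA_Q. \tag{7}$$

So $Q$ solves (1) exactly when $X$ solves the HARE with data $(F,B,R_\star)$. That equation is unmixed, and its Stein equation has the solution $-W$. By Theorem 2.1, (4) is a bijection onto the solution set, with inverse $Q\mapsto\ker(Q-Q_\star)$. In particular $Q_{\mathscr M}=0$.

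In coordinates where $W=I$, formula (4) becomes $Q_{\mathscr L}=\Pi_{\mathscr L}-\Pi_{\mathscr M}$, so the bijection is a homeomorphism. The kernel of $\Pi_{\mathscr L}-\Pi_{\mathscr L'}$ is $(\mathscr L\cap\mathscr L')\oplus(\mathscr L+\mathscr L')^\perp$, which gives (5). Taking $\mathscr L'=\mathscr M$ in (5) yields (ii).

For (iii), write a solution as $Q=ZQ_1Z^\top$, where now the columns of $Z$ form a basis of $\ker(Q)^\perp$ and $Q_1$ is non-singular. By Theorem 2.1(b), $Q$ is in the family of $P$ exactly when $Q_1=(Z^\top PZ)^{-1}$, that is, when $QPQ=Q$. This says that $PQ$ is idempotent, or equivalently that

$$\operatorname{rank}Q+\operatorname{rank}(P^{-1}-Q)=n.$$

By (5), the last equality reads $\dim\mathscr L=\dim(\mathscr L\cap\mathscr M)+\dim(\mathscr L\cap\mathscr N)$, which is (6).

Finally, let $Q=Q_{\mathscr L}$, so that $\ker X=\mathscr L$. By (7), $A_Q=F$ on $\mathscr L$ and $XA_Q=F^{-\top}X$. The map induced by $A_Q$ on $\mathbb R^n/\mathscr L$ is thus similar to $F^{-\top}|_{\mathscr L^\perp}$. Its spectrum is disjoint from that of $F|_{\mathscr L}$, and (iv) follows. $\Box$

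We are thus led to study limits of invariant subspaces. Let $T$ be a linear map on a finite-dimensional real or complex space $\mathscr E$, and let $s\ge1$ be any integer with $T^s=0$. The *Weyr characteristic* of an invariant subspace $\mathscr L$ is the vector $w\in\mathbb Z^s$ with entries

$$w_i=\dim T^{i-1}\mathscr L-\dim T^i\mathscr L.$$

Thus $w_i$ counts the Jordan blocks of $T|_{\mathscr L}$ of size at least $i$. For $J=\{j_1<\dots<j_r\}\subseteq[s]$ put

$$\mathscr H_J(\mathscr E):=\sum_{k=1}^r\big(\ker T^k\cap T^{j_k-k}\mathscr E\big). \tag{8}$$

These are the hyperinvariant subspaces of $T$ [6], indexed in a way that suits our purpose. We also apply (8) to invariant subspaces and quotients of $\mathscr E$, with the induced maps.

A linear map intertwining two nilpotent maps sends $\mathscr H_J$ into $\mathscr H_J$, and $\mathscr H_J$ respects direct sums. Moreover:

> On a Jordan block of size $p$, $\mathscr H_J$ is the unique invariant subspace of dimension $q=|J\cap[p]|$.

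Indeed, the $k$-th term of (8) has dimension $k$ if $k\le q$. If $k>q$, then $j_k\ge p+k-q$, and the term has dimension at most $q$.

Consequently $\mathscr H_J$ increases with $J$, and $\mathscr H_{[s]}(\mathscr E)=\mathscr E$. Also $\dim\mathscr H_J(\mathscr L)=w(J)$ if $\mathscr L$ has Weyr characteristic $w$.

The next lemma is the key step. Its proof follows the division into two cases in the Halmos–Vaughan proof of Hall's marriage theorem [8].

**Lemma 2.2.** *Let $\mathscr L\in\mathscr I_T$ and $c\in\mathbb Z^s$ satisfy*

$$\dim\mathscr L=c([s]),\qquad \dim\big(\mathscr L\cap\mathscr H_J(\mathscr E)\big)\ge c(J)\quad\text{for all }J\subseteq[s]. \tag{9}$$

*Then there is a chain $\mathscr L=\mathscr L_0\supseteq\mathscr L_1\supseteq\dots\supseteq\mathscr L_s=\{0\}$ such that, for $i\in[s]$,*

$$T\mathscr L_{i-1}\subseteq\mathscr L_i\subseteq T^i\mathscr E,\qquad \dim\mathscr L_{i-1}-\dim\mathscr L_i=c_i. \tag{10}$$

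*Proof.* We use induction on $s+\dim\mathscr E$. The statement is trivial for $s=1$, so let $s\ge2$.

*Case 1: the inequality in (9) is strict for every $J\ne\emptyset,[s]$.* We have $c_s=\dim\mathscr L-c([s-1])\ge0$ and $\mathscr H_{\{s\}}(\mathscr E)=T^{s-1}\mathscr E$. By strictness, $\mathscr L\cap T^{s-1}\mathscr E$ contains a line $\mathscr V$, and $T\mathscr V=\{0\}$.

For $J\neq\emptyset,[s]$, the space $(\mathscr L/\mathscr V)\cap\mathscr H_J(\mathscr E/\mathscr V)$ contains the image of $\mathscr L\cap\mathscr H_J(\mathscr E)$, so its dimension is at least $c(J)$. The induction hypothesis therefore applies to $\mathscr L/\mathscr V\subseteq\mathscr E/\mathscr V$ and $(c_1,\dots,c_{s-1},c_s-1)$.

Let $\mathscr L_0,\dots,\mathscr L_{s-1}$ be the inverse images of the first $s$ members of the resulting chain, and let $\mathscr L_s=\{0\}$. Since $\mathscr V\subseteq T^{s-1}\mathscr E$, we have $\mathscr L_i\subseteq T^i\mathscr E$. In particular $T\mathscr L_{s-1}=\{0\}$, and (10) holds.

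*Case 2: equality holds for some $J$ with $0<r:=|J|<s$.* Put

$$\mathscr E':=\mathscr H_J(\mathscr E),\qquad \mathscr E'':=\mathscr E/\mathscr E',\qquad \mathscr L':=\mathscr L\cap\mathscr E',\qquad \mathscr L'':=\pi\mathscr L,$$

where $\pi$ is the quotient map. A block of size $p$ of $\mathscr E$ contributes a block of size $|[p]\cap J|$ to $\mathscr E'$ and one of size $|[p]\setminus J|$ to $\mathscr E''$. Hence $T^r=0$ on $\mathscr E'$ and $T^{s-r}=0$ on $\mathscr E''$.

Let $\alpha:[r]\to J$ and $\beta:[s-r]\to[s]\setminus J$ be the increasing bijections. Comparing dimensions on each block gives

$$\mathscr H_K(\mathscr E')=\mathscr H_{\alpha(K)}(\mathscr E),\qquad \pi^{-1}\mathscr H_K(\mathscr E'')=\mathscr H_{J\cup\beta(K)}(\mathscr E), \tag{11}$$

for $K\subseteq[r]$ and $K\subseteq[s-r]$, respectively. By the assumed equality, $\dim\mathscr L'=c(J)$ and $\dim\mathscr L''=c([s]\setminus J)$. From (9) and (11) we obtain

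$$\dim\big(\mathscr L'\cap\mathscr H_K(\mathscr E')\big)\ge c(\alpha(K)),$$

$$\dim\big(\mathscr L''\cap\mathscr H_K(\mathscr E'')\big)\ge c(J\cup\beta(K))-c(J)=c(\beta(K)).$$

By induction there are chains $(\mathscr L'_k)_{k=0}^r$ in $\mathscr E'$ and $(\mathscr L''_h)_{h=0}^{s-r}$ in $\mathscr E''$, starting at $\mathscr L'$ and $\mathscr L''$, for the vectors $c\circ\alpha$ and $c\circ\beta$.

We now merge these chains. Let $\mathscr U_h:=\mathscr L\cap\pi^{-1}\mathscr L''_h$, so that

$$T\mathscr U_{h-1}\subseteq\mathscr U_h\subseteq\mathscr U_{h-1},\qquad \mathscr U_h\subseteq\mathscr E'+T^h\mathscr E,\qquad \mathscr U_h/\mathscr L'\cong\mathscr L''_h.$$

For $0\le i\le s$ define

$$k:=|J\cap[i]|,\qquad h:=i-k,\qquad \mathscr L_i:=\mathscr L'_k+T^k\mathscr U_h.$$

Then $\mathscr L_0=\mathscr L$. All the $\mathscr L'_k$ and $\mathscr U_h$ are invariant, and when $i$ increases by one, exactly one of $k$ and $h$ does. It follows that $T\mathscr L_{i-1}\subseteq\mathscr L_i\subseteq\mathscr L_{i-1}$.

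For the remaining properties we claim that

$$T^k\mathscr E'\subseteq T^i\mathscr E,\qquad \ker T^k\cap(\mathscr E'+T^h\mathscr E)\subseteq\mathscr E'. \tag{12}$$

It suffices to check this when $\mathscr E$ is one block of size $p$, so that $\dim\mathscr E'=q:=|J\cap[p]|$. If $p\le i$, then $q\le k$ and $p-q\le h$, so $T^k\mathscr E'=\{0\}$ and $T^h\mathscr E\subseteq\mathscr E'$. If $p>i$, then $0\le q-k\le p-i$, so $\ker T^k\subseteq\mathscr E'$ and $T^k\mathscr E'\subseteq T^i\mathscr E$. This proves (12).

Since $\mathscr L'_k\subseteq T^k\mathscr E'$ and $T^k\mathscr U_h\subseteq T^k\mathscr E'+T^i\mathscr E$, the first inclusion in (12) gives $\mathscr L_i\subseteq T^i\mathscr E$.

Since $T^k\mathscr L'\subseteq\mathscr L'_k$, the map $T^k$ induces a surjection $\mathscr U_h/\mathscr L'\to\mathscr L_i/\mathscr L'_k$. It is also injective. Indeed, if $x\in\mathscr U_h$ and $T^kx\in\mathscr L'_k$, then $T^kx=T^kx'$ for some $x'\in\mathscr E'$. The second inclusion in (12) gives $x-x'\in\mathscr E'$, whence $x\in\mathscr L'$. Therefore

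$$\dim\mathscr L_i=\dim\mathscr L'_k+\dim\mathscr L''_h=c_{i+1}+\dots+c_s,$$

which completes the proof. $\Box$

When $c$ is non-increasing, the chain can be perturbed so that the inclusions $T\mathscr L_{i-1}\subseteq\mathscr L_i$ become equalities. This gives the first main result.

**Theorem 2.2.** *Let $T^s=0$ on a finite-dimensional real or complex space $\mathscr E$, and let $c_1\ge\dots\ge c_s\ge0$ be integers. A subspace $\mathscr L\in\mathscr I_T$ is a limit of invariant subspaces with Weyr characteristic $c$ if and only if (9) holds.*

*Proof.* If $\mathscr V$ has Weyr characteristic $c$, then $\mathscr V\cap\mathscr H_J(\mathscr E)$ contains $\mathscr H_J(\mathscr V)$, which has dimension $c(J)$. The dimension of the intersection with a fixed subspace cannot drop in the limit. Hence (9) is necessary.

Conversely, take the chain of Lemma 2.2 and put $c_{s+1}=0$. We show by descending induction that $\mathscr L_i$ is a limit of invariant subspaces of $T^i\mathscr E$ with Weyr characteristic $(c_{i+1},\dots,c_s,0,\dots,0)$. This is trivial for $i=s$.

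Let $\mathscr V_\nu\to\mathscr L_i$ be such a sequence, with $i\ge1$, and set

$$\mathscr Y_\nu:=\{x\in T^{i-1}\mathscr E:\ Tx\in\mathscr V_\nu\}\supseteq\mathscr V_\nu.$$

The map $T:T^{i-1}\mathscr E\to T^i\mathscr E$ is onto. Hence $T\mathscr Y_\nu=\mathscr V_\nu$, and $\mathscr Y_\nu$ converges to the inverse image of $\mathscr L_i$ under this map. By (10), that inverse image contains $\mathscr L_{i-1}$.

Complete a basis of $\mathscr L_i$ to one of $\mathscr L_{i-1}$ by vectors $x_1,\dots,x_{c_i}$, and choose $x_a^\nu\in\mathscr Y_\nu$ with $x_a^\nu\to x_a$. We have $\dim(\mathscr V_\nu/T\mathscr V_\nu)=c_{i+1}\le c_i$. Thus, after moving the $x_a^\nu$ by less than $1/\nu$ within $\mathscr Y_\nu$, we may assume that the vectors $Tx_a^\nu$ span $\mathscr V_\nu$ modulo $T\mathscr V_\nu$. Then

$$\widetilde{\mathscr V}_\nu:=\mathscr V_\nu+\operatorname{span}\{x_1^\nu,\dots,x_{c_i}^\nu\}\subseteq T^{i-1}\mathscr E$$

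converges to $\mathscr L_{i-1}$ and satisfies $T\widetilde{\mathscr V}_\nu=\mathscr V_\nu$. It is therefore invariant, and for large $\nu$ its Weyr characteristic is $(c_i,\dots,c_s,0,\dots,0)$. The case $i=0$ is the assertion. $\Box$

We return to (1). Let $\Lambda$ be the set of eigenvalues of $F$ with non-negative imaginary part. For $\lambda\in\Lambda$, let $\mathscr E_\lambda$ be the generalized eigenspace, taken in $\mathbb R^n$ if $\lambda$ is real and in $\mathbb C^n$ otherwise. On it we consider $T=F-\lambda I$, and $s_\lambda$ denotes the size of its largest Jordan block.

For $\mathscr L\in\mathscr I_F$, let $\mathscr L_\lambda$ be the intersection of $\mathscr E_\lambda$ with $\mathscr L$, or with its complexification. It is standard that $\mathscr L\mapsto(\mathscr L_\lambda)_{\lambda\in\Lambda}$ is a homeomorphism onto the product of the sets of invariant subspaces of the $\mathscr E_\lambda$, and that it preserves sums and intersections. The dimension of $\mathscr L$ is the sum of the $\dim\mathscr L_\lambda$, with non-real $\lambda$ counted twice.

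For $J\subseteq[s_\lambda]$, let $\mathscr H_{\lambda,J}\in\mathscr I_F$ have component $\mathscr H_J(\mathscr E_\lambda)$ at $\lambda$ and all other components zero. We call *test solutions* the matrices $Q_{\mathscr H_{\lambda,J}}$, together with $Q_\star=Q_{\mathbb R^n}$. They are finite in number and are given explicitly by (4) and (8).

**Theorem 2.3.** *Let $(A,B)$ be reachable, $A$ non-singular and $R=R^\top>0$, and let $P_0$ solve (2). A solution $Q$ of (1) is a limit of non-singular solutions of (1) if and only if*

$$\operatorname{rank}(Q-X)\le\operatorname{rank}(P_0^{-1}-X)\quad\text{for every test solution }X. \tag{13}$$

*Proof.* Write $Q=Q_{\mathscr L}$ and $P_0^{-1}=Q_{\mathscr N}$, and let $c^\lambda$ be the Weyr characteristic of $\mathscr N_\lambda$. Since $\mathscr E_\lambda=\mathscr M_\lambda\oplus\mathscr N_\lambda$, the space $\mathscr N_\lambda\cap\mathscr H_J(\mathscr E_\lambda)$ equals $\mathscr H_J(\mathscr N_\lambda)$ and has dimension $c^\lambda(J)$.

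By (5), the inequality (13) for $X=Q_{\mathscr H}$ reads

$$\dim\mathscr L-2\dim(\mathscr L\cap\mathscr H)\le\dim\mathscr N-2\dim(\mathscr N\cap\mathscr H).$$

The choices $\mathscr H=\{0\}$ and $\mathscr H=\mathbb R^n$ together say that $\dim\mathscr L=\dim\mathscr N$. The other choices then say that $\dim(\mathscr L\cap\mathscr H)\ge\dim(\mathscr N\cap\mathscr H)$. For $J=[s_\lambda]$ this gives $\dim\mathscr L_\lambda\ge\dim\mathscr N_\lambda$, and summing over $\lambda$ forces equality. Thus (13) is equivalent to

$$\dim\mathscr L_\lambda=\dim\mathscr N_\lambda,\qquad \dim\big(\mathscr L_\lambda\cap\mathscr H_J(\mathscr E_\lambda)\big)\ge c^\lambda(J)\quad\text{for all }\lambda,J. \tag{14}$$

By Theorem 2.2, (14) holds exactly when $\mathscr L$ lies in the closure of the set $\mathscr O$ of those $\mathscr V\in\mathscr I_F$ for which $F|_{\mathscr V}$ is similar to $F|_{\mathscr N}$.

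The non-singular solutions correspond to the invariant complements of $\mathscr M$, and these belong to $\mathscr O$ by Lemma 2.1(ii). It remains to show that they are dense in $\mathscr O$. Any $\mathscr V\in\mathscr O$ is the image of an injective map $\phi:\mathscr N\to\mathbb R^n$ commuting with $F$. The invariant subspaces

$$\{\phi x+\varepsilon x:\ x\in\mathscr N\}$$

tend to $\mathscr V$ as $\varepsilon\to0$. They are complements of $\mathscr M$ unless $-\varepsilon$ is an eigenvalue of $\phi$ followed by the projection onto $\mathscr N$ along $\mathscr M$. This excludes only finitely many $\varepsilon$. $\Box$

**Remark 1.** The spurious solution of [1, Remark 2] is $Q=\operatorname{diag}\left(\frac1{13}\begin{bmatrix}-3&9\\9&12\end{bmatrix},0,0\right)$, for $B=R=I$ and the matrix $A$ below. Direct substitution shows that $P(\tau)$ solves (2) for every real $\tau$:

$$A=\begin{bmatrix}\frac12&0&0&0\\0&2&0&0\\1&0&\frac12&0\\0&1&0&2\end{bmatrix},\qquad
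P(\tau)=\begin{bmatrix}-\frac43&0&-\frac89&\tau\\0&\frac13&-4\tau&-\frac29\\-\frac89&-4\tau&-\frac{116}{27}&4\tau^2\\ \tau&-\frac29&4\tau^2&\frac{14}{27}\end{bmatrix}.$$

As $\tau\to\infty$, the Schur complement of the lower-right $2\times2$ block tends to $\begin{bmatrix}-4/3&1\\1&1/3\end{bmatrix}$, the inverse of the non-zero block of $Q$. The other three blocks of $P(\tau)^{-1}$ tend to zero. Hence $P(\tau)^{-1}\to Q$.

**Remark 2.** Although (14) contains $2^{s_\lambda}$ inequalities for each $\lambda$, polynomially many rank evaluations suffice to check it. In the setting of (9), put $\rho(J):=\dim(\mathscr L\cap\mathscr H_J(\mathscr E))$. For $a<b$, the map $T$ sends $\mathscr L\cap\mathscr H_{\{a,b\}}$ into $\mathscr L\cap\mathscr H_{\{b\}}$ with kernel $\mathscr L\cap\mathscr H_{\{a\}}$. Hence $\rho(\{a,b\})\le\rho(\{a\})+\rho(\{b\})$. Applying this in $\mathscr E/\mathscr H_J(\mathscr E)$ and using (11), which is valid for any $J$, gives

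$$\rho(J\cup\{a,b\})+\rho(J)\le\rho(J\cup\{a\})+\rho(J\cup\{b\})$$

for distinct $a,b\notin J$. So $J\mapsto\rho(J)-c(J)$ is submodular. Its minimum can be found with a number of evaluations polynomial in $s$ [10].

**Remark 3.** All non-singular solutions have closed-loop matrices similar to $A^{-1}$. One might therefore expect their limits to be recognizable from the Jordan form of $A_Q$. This is not so.

Any two real nilpotent matrices $T_1,T_2$ arise, up to similarity, as $T|_{\mathscr M}$ and $T|_{\mathscr N}$. It suffices to take

$$A=\operatorname{diag}\big(\tfrac12I+T_1,\ (\tfrac12I+T_2)^{-1}\big),\qquad B=R=I, \tag{15}$$

for which (2) has a block diagonal solution. Let $\mathscr M$ have blocks of sizes $3,1,1$ and $\mathscr N$ blocks of sizes $2,2$, so that $c=(2,2,0)$. Let $\mathscr L$ and $\mathscr L'$ be direct sums of invariant subspaces of these five blocks, of dimensions $(2,1,1,0,0)$ and $(1,1,0,2,0)$ respectively.

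Both subspaces have blocks of sizes $2,1,1$, and both quotients have blocks of sizes $2,2,1$. By Lemma 2.1(iv), the two closed-loop matrices are similar. The relevant dimensions are:

| $J$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| $c(J)$ | 2 | 2 | 0 | 4 | 2 | 2 |
| $\dim(\mathscr L\cap\mathscr H_J)$ | 3 | 1 | 1 | 4 | 4 | 2 |
| $\dim(\mathscr L'\cap\mathscr H_J)$ | 3 | 2 | 1 | 4 | 3 | 2 |

Thus $Q_{\mathscr L'}$ is a limit of non-singular solutions, while $Q_{\mathscr L}$ is not.

**Remark 4.** For every $s$ and every $J\subseteq[s]$ with $0<r:=|J|<s$, some equation has a solution that fails the test indexed by $J$ and no other. So none of these tests can be omitted in general.

Let $\mathscr E^0$ consist of $2(s-1)$ blocks of size $s$, and let $\mathscr L^0\subseteq\mathscr E^0$ have two blocks of each size $1,\dots,s-1$. Put $\gamma_i=2s-r-1$ for $i\in J$ and $\gamma_i=s-r-1$ otherwise. For $|K|=k$ we have $\mathscr H_K(\mathscr E^0)=\ker T^k$, which meets $\mathscr L^0$ in dimension $k(2s-k-1)$. Hence

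$$\dim\big(\mathscr L^0\cap\mathscr H_K(\mathscr E^0)\big)-\gamma(K)=
\begin{cases}k(r-k)+s\,|K\setminus J|,&k\le r,\\ (k-r)(s-k)+s\,|J\setminus K|,&k\ge r.\end{cases}$$

This is zero for $K=\emptyset,J,[s]$ and at least one otherwise. Now add $1$ to one entry of $\gamma$ in $J$ and subtract $1$ from one entry outside $J$. The resulting vector $\gamma'$ violates only the inequality for $J$.

Let $\mathscr E^1$ have $s+2$ blocks of each size $1,\dots,s$, and let $u$ be its Weyr characteristic. Then $c=\gamma'+u$ is positive and non-increasing. In (15) take $\mathscr M=\mathscr E^0\oplus\mathscr E^1$ and let $\mathscr N$ have Weyr characteristic $c$. The subspace $\mathscr L^0\oplus\mathscr E^1$ satisfies all of (14) except the inequality for $J$.

We now allow the approximating solutions to be arbitrary members of the families. The next theorem tells exactly when every solution can be reached.

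**Theorem 2.4.** *Let $(A,B)$ be reachable, $A$ non-singular and $R=R^\top>0$, and let (2) be solvable. The union of the families (3) is dense in the solution set of (1) if and only if, for each pair $\lambda,1/\lambda$ of eigenvalues of $A$, all Jordan blocks of $A$ at $\lambda$ and at $1/\lambda$ have one common size. This size may depend on the pair.*

*Proof.* Call an invariant subspace *split* if it satisfies (6) for some invariant complement of $\mathscr M$. By Lemma 2.1, we must decide when the split subspaces are dense in $\mathscr I_F$. A subspace is split exactly when all its components are, so each $\lambda\in\Lambda$ can be treated separately.

Fix an invariant complement $\mathscr N$ of $\mathscr M$, fix $\lambda$, and drop the subscript $\lambda$. Then $\mathscr E=\mathscr M\oplus\mathscr N$. The block sizes of $\mathscr M$ are those of $A$ at $\lambda$, and the block sizes of $\mathscr N$ are those of $A$ at $1/\lambda$. If either space is zero, every invariant subspace is split. Assume that both are non-zero.

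*Sufficiency.* Suppose that all blocks have size $s$ and that $\mathscr N$ has $\ell$ of them. Let $\mathscr L$ have Weyr characteristic $w$ and dimension $qs+r$, with $0\le r<s$. Put $c_i=q+1$ for $i\le r$ and $c_i=q$ for $r<i\le s$.

For every $k\in[s]$ we have $w([k])\ge c([k])$. This is clear if $w_k\ge q+1$. Otherwise $w_i\le c_i$ for all $i>k$, and it follows from $w([s])=c([s])$. Since $\mathscr H_J(\mathscr E)=\ker T^k$ for $|J|=k$, we obtain

$$\dim\big(\mathscr L\cap\mathscr H_J(\mathscr E)\big)=w([k])\ge c([k])\ge c(J). \tag{16}$$

By Theorem 2.2 it is therefore enough to approximate subspaces with Weyr characteristic $c$. This special case of Theorem 2.2 is the known one [7, Section 4].

Such a subspace has a basis of Jordan chains headed by vectors $x_1,\dots,x_q$ and, if $r>0$, by one more vector $T^{s-r}x_{q+1}$. Here we use $\ker T^r=T^{s-r}\mathscr E$. Let $g$ be the number of chains. If $g<\ell$, add arbitrary vectors $x_{g+1},\dots,x_\ell$.

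The space $\mathscr M+T\mathscr E$ has codimension $\ell$. An arbitrarily small perturbation makes $x_1,\dots,x_\ell$ independent modulo this space. The $g$ perturbed chains span an invariant subspace $\widetilde{\mathscr L}$ close to the original one.

Let $\mathscr N'$ be the invariant subspace generated by the perturbed $x_1,\dots,x_\ell$. Then $\mathscr N'+\mathscr M+T\mathscr E=\mathscr E$, and so $\mathscr N'+\mathscr M=\mathscr E$ by nilpotency. As $\dim\mathscr N'\le\ell s$, it is a complement of $\mathscr M$. If $g\le\ell$, then $\widetilde{\mathscr L}\subseteq\mathscr N'$. If $g>\ell$, then $q\ge\ell$ and $\mathscr N'\subseteq\widetilde{\mathscr L}$. In both cases $\widetilde{\mathscr L}$ is split.

*Necessity.* If the sizes are not all equal, there are invariant decompositions $\mathscr M=\mathscr M_1\oplus\mathscr M_2$ and $\mathscr N=\mathscr N_1\oplus\mathscr N_2$ in which $\mathscr M_1$ and $\mathscr N_1$ are single blocks of sizes $a\ne b$. Put $\mathscr C:=\mathscr M_2\oplus\mathscr N_1$, and consider the invariant subspaces $\mathscr L$ such that

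$$\mathscr L\oplus\mathscr C=\mathscr E,\qquad \dim(\mathscr L\cap\mathscr M)<a. \tag{17}$$

They form an open subset of $\mathscr I_T$. To see that it is non-empty, take a non-zero map $\psi:\mathscr M_1\to\mathscr N_1$ commuting with $T$. The subspace $\{x+\psi x:x\in\mathscr M_1\}\oplus\mathscr N_2$ is a complement of $\mathscr C$ and meets $\mathscr M$ in $\ker\psi$, so it satisfies (17).

Suppose that some $\mathscr L$ satisfying (17) is split. Write $\mathscr L=\mathscr U\oplus\mathscr V$, where $\mathscr U=\mathscr L\cap\mathscr M$ and $\mathscr V=\mathscr L\cap\mathscr N'$ for an invariant complement $\mathscr N'$ of $\mathscr M$. We count Jordan blocks of size $a$.

Since $\mathscr L\cong\mathscr E/\mathscr C\cong\mathscr M_1\oplus\mathscr N_2$, the space $\mathscr L$ has one more such block than $\mathscr N$. The space $\mathscr U$ has none, because $\dim\mathscr U<a$. The space $\mathscr V$ has the invariant complement $\mathscr N'\cap(\mathscr U\oplus\mathscr C)$ in $\mathscr N'\cong\mathscr N$, so it has at most as many as $\mathscr N$. This contradicts $\mathscr L=\mathscr U\oplus\mathscr V$. Hence (17) defines a non-empty, relatively open set of spurious solutions. $\Box$

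In the example of Remark 1 both blocks have size two, so the union of the families is dense. Deleting the third row and column of $A$, $B$ and $R$ gives an equation of order three for which it is not.

In the dense case the test of Theorem 2.3 takes a particularly simple form.

**Corollary 2.1.** *Suppose that the hypotheses and the Jordan block condition of Theorem 2.4 hold. A solution $Q$ of (1) is a limit of non-singular solutions if and only if $A_Q$ and $A^{-1}$ have the same characteristic polynomial.*

*Proof.* Write $Q=Q_{\mathscr L}$ and $P_0^{-1}=Q_{\mathscr N}$. By Lemma 2.1(ii) and (iv), the polynomials agree exactly when $\dim\mathscr L_\lambda=\dim\mathscr N_\lambda$ for all $\lambda\in\Lambda$. It suffices to show that these equalities imply the inequalities in (14). If $\mathscr M_\lambda$ or $\mathscr N_\lambda$ is zero, then $\mathscr L_\lambda=\mathscr N_\lambda$. Otherwise the inequalities are (16) with $r=0$. $\Box$
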